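\documentclass[12pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\LSP}{\mathrm{LSP}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
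\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Convergence Proof for the Log-Sum Regularized Kaczmarz Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The log-sum regularized Kaczmarz algorithm of Henneberger and Qin recovers a sparse high-order tensor from linear measurements. It converges when the measurements are used cyclically, and it converges linearly in expectation when they are sampled at random. The rate rests on an error bound, usually obtained from restricted strong convexity of a dual problem or from calmness and Hoffman's bound. In this work, we derive both convergence theorems from one observation: on its support, the error of an iterate has the signs of a row-space vector. Such errors lie in a closed cone that meets the null space only at the origin, so the residual controls the error. The proof is elementary, keeps the original stepsizes and rates, and needs no admissibility assumption. It also covers block variants and gives a linear rate for the cyclic order.
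\end{abstract}

\section{Introduction}

The Kaczmarz algorithm \cite{kaczmarz} solves a consistent system $A\x=\bb$ by correcting one equation at a time. Strohmer and Vershynin \cite{SV} proved that it converges linearly in expectation when rows are sampled in proportion to their squared norms. Regularized versions apply the correction to an auxiliary variable and then take a proximal step, so that the limit minimizes a strongly convex objective $f$ over the solutions of the system \cite{LSW,SL}. Chen and Qin \cite{CQ} developed this approach for third-order tensors.

Henneberger and Qin \cite{HQ} treated tensors of any order, with a log-sum penalty to promote sparsity. Their main results are convergence for the cyclic order \cite[Theorem 3.10]{HQ} and linear convergence in expectation for the random order \cite[Theorem 3.13]{HQ}. Both start from the fact that each step lowers a Bregman distance by a multiple of a squared residual. The difficulty is to pass from a small residual to a small error when $A$ has a null space. For the cyclic order, \cite{HQ} refers to \cite[Theorem 3.3]{CQ}, which uses coercivity of the convex conjugate and a subsequence argument. For the random order, it uses an error bound
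\begin{equation}\label{eq:intro}
\nu D_{f,\z}(\x,\hat\x)\le\|A\x-\bb\|^2
\end{equation}
on the Bregman distance to the solution $\hat\x$. This bound is stated in \cite[Lemma 3.12]{HQ} for admissible $f$, meaning that the dual objective is restricted strongly convex on its level sets. Admissibility of the log-sum objective is not verified there.

Several proofs of bounds like \eqref{eq:intro} are known. Lai and Yin \cite{LY} established restricted strong convexity for the $\ell_1$ penalty, and Sch\"opfer \cite{S} did so for a wider class of objectives. The shortest route we know that applies to the log-sum penalty is that of Sch\"opfer, Lorenz, Tondji and Winkler \cite[Theorem 3.9]{SLTW}, which is also used in recent work \cite{LDY}. One checks that $\partial f$ is calm and grows at most linearly, and that $\partial f(\hat\x)$ and the row space form a linearly regular pair. The last property comes from Hoffman's error bound for polyhedra \cite{hoffman}. One then projects $\z$ onto the optimal subgradients and argues separately near the solution and far from it. Thus the existence of $\nu$ can be deduced from earlier theory, which also covers objectives that are not separable.

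Separability permits a more direct argument. Each entry of a subgradient increases with the corresponding entry of $\x$. Hence $\x-\hat\x$ has, on its support, the signs of the row-space vector $\z-\hat\z$, where $\hat\z$ is any fixed optimal subgradient. This alone keeps $\x-\hat\x$ at a positive angle from the null space. The underlying argument with signs and compactness is due to Stewart \cite{stewart}, who used it to bound diagonally scaled projections. We are not aware of an earlier use of it for regularized Kaczmarz algorithms.

This paper makes three contributions.
\begin{enumerate}
\item We prove both main theorems of \cite{HQ} from one short sign lemma. It replaces the subsequence argument in the cyclic case and the error bound theory in the random case. No convex conjugate, dual problem or polyhedral error bound is used.
\item We obtain \eqref{eq:intro} with an explicit constant, without assuming admissibility or restricting to a level set.
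\item We extend the proof to possibly overlapping blocks and to a linear rate for the cyclic order.
\end{enumerate}
Section~\ref{sec:prelim} fixes the tensor notation. Section~\ref{sec:main} recalls the algorithm and proves the two theorems. Section~\ref{sec:ext} contains the extensions, which the main proof does not need, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:prelim}

Tensors are written in calligraphic letters, matrices in capitals and vectors in bold, and $[n]=\{1,\dots,n\}$. We identify a tensor $\X$ with the vector $\x$ of its entries $x_j$, so that $\|\X\|_F$ is the Euclidean norm $\|\x\|$. The $i$th horizontal slice of $\A$ is $\A(i)=\A(i,:,\dots,:)$.

\begin{definition}[\cite{qin,HQ}]
Let $U=U_{n_m}\otimes\cdots\otimes U_{n_3}$, with $U_{n_i}\in\mathbb{C}^{n_i\times n_i}$, satisfy $U^*U=\rho I$ for some $\rho>0$. The \textbf{transform} $L$ applies $U$ to every tube $\A(i,j,:,\dots,:)$ of a tensor $\A$. Let $\Phi(\A)$ be the block diagonal matrix formed from the frontal slices of $L(\A)$. The \textbf{t-product} and the \textbf{conjugate transpose} are determined by
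\[
\Phi(\A*_L\X)=\Phi(\A)\Phi(\X),\qquad \Phi(\A^*)=\Phi(\A)^*.
\]
\end{definition}

As in \cite{HQ}, products of real tensors are taken to be real. This holds for real transforms and for the Fourier transform. Fix $\A\in\R^{n_1\times n_2\times n_3\times\cdots\times n_m}$. Let $A$ and $A_i$ be the real matrices of the maps $\X\mapsto\A*_L\X$ and $\X\mapsto\A(i)*_L\X$ on $\R^{n_2\times l\times n_3\times\cdots\times n_m}$. The row space $R(\A)$ is the range of $A^T$. We put $w_i=\|\A(i)\|_F^2$, so that $\sum_iw_i=\|\A\|_F^2$.

\begin{lemma}\label{lem:tensor}
Up to the order of its rows, $A$ is the stack of $A_1,\dots,A_{n_1}$. The matrices $A^T$ and $A_i^T$ represent multiplication by $\A^*$ and $\A(i)^*$, and $\|A_i\|_2^2\le\rho w_i$.
\end{lemma}

\begin{proof}
Since $L$ acts on each tube separately, $(\A*_L\X)(i)=\A(i)*_L\X$. This is the first claim. Since $U^*U=\rho I$, we have $\langle\Phi(\X),\Phi(\Y)\rangle=\rho\langle\X,\Y\rangle$. The second claim therefore follows from $\langle\Phi(\A)\Phi(\X),\Phi(\Y)\rangle=\langle\Phi(\X),\Phi(\A)^*\Phi(\Y)\rangle$ and the same identity for $\A(i)$. Finally,
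\[
\rho\|A_i\x\|^2=\|\Phi(\A(i))\Phi(\X)\|_F^2\le\|\Phi(\A(i))\|_F^2\,\|\Phi(\X)\|_F^2=\rho^2w_i\|\x\|^2.\qedhere
\]
\end{proof}

\section{The Algorithm and Its Convergence}\label{sec:main}

\subsection{Sparse tensor recovery}

Let $\lambda,\varepsilon>0$ and $\LSP(\X)=\sum_j\log(1+|x_j|/\varepsilon)$. The recovery model of \cite{HQ} is
\begin{equation}\label{eq:model}
\hat\X=\argmin_\X f(\X)\quad\text{s.t.}\quad\A*_L\X=\B,
\qquad f(\X)=\lambda\,\LSP(\X)+\tfrac12\|\X\|_F^2,
\end{equation}
where the constraint is consistent. It is solved by Algorithm~\ref{alg}, in which
\[
\prox_{\lambda\LSP}(\Z)=\argmin_\X\ \lambda\,\LSP(\X)+\tfrac12\|\X-\Z\|_F^2
=\argmin_\X\ f(\X)-\langle\Z,\X\rangle.
\]
The update requires every slice $\A(i)$ to be nonzero. We omit the stopping test because the theorems concern the whole sequence.

\begin{algorithm}[ht]
\caption{Log-sum regularized Kaczmarz algorithm (LSPK-S) \cite{HQ}}\label{alg}
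\begin{algorithmic}
\State \textbf{Input:} $\A$, $\B$, $L$, parameters $\lambda,\varepsilon>0$ and a stepsize $t>0$
\State \textbf{Initialize:} $\Z^{(0)}\in R(\A)$ and $\X^{(0)}=\prox_{\lambda\LSP}(\Z^{(0)})$
\For{$k=0,1,2,\dots$}
\State select $i=i(k)\in[n_1]$ in cyclic order or at random
\State $\Z^{(k+1)}=\Z^{(k)}+(t/w_i)\,\A(i)^**_L\bigl(\B(i)-\A(i)*_L\X^{(k)}\bigr)$
\State $\X^{(k+1)}=\prox_{\lambda\LSP}(\Z^{(k+1)})$
\EndFor
\end{algorithmic}
\end{algorithm}

For the rest of the paper, we assume and write
\begin{equation}\label{eq:step}
0<t<\frac{2\alpha}{\rho},\qquad
\alpha=1-\frac{\lambda}{\varepsilon^2},\qquad
c=t\Bigl(1-\frac{t\rho}{2\alpha}\Bigr).
\end{equation}
The condition on $t$ is the hypothesis of \cite[Theorem 3.10]{HQ}. It is equivalent to $\alpha>0$ and $c>0$, so it also follows from the hypotheses of \cite[Theorem 3.13]{HQ}.

\subsection{Convergence analysis}

We first record two entrywise estimates for $f$ and the usual descent inequality. The sign lemma, Lemma~\ref{lem:sign}, then yields Theorems~\ref{thm:cyc} and~\ref{thm:rand}.

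\begin{definition}
For $\z\in\partial f(\x)$, the \textbf{Bregman distance} from $\x$ to $\y$ is
\[
D_{f,\z}(\x,\y)=f(\y)-f(\x)-\langle\z,\y-\x\rangle.
\]
\end{definition}

Let $|\y|_{\min}$ be the smallest modulus of a nonzero entry of $\y$, with $|\mathbf 0|_{\min}=\infty$. Its role below is modeled on the $\ell_1$ case \cite{LY,SL}.

\begin{lemma}\label{lem:f}
The function $f$ is $\alpha$-strongly convex. If $\z\in\partial f(\x)$ and $\z'\in\partial f(\x')$, then for all $j$ and $\y$,
\begin{gather}
(z_j-z_j')(x_j-x_j')\ge\alpha(x_j-x_j')^2,\label{eq:mono}\\
\frac\alpha2\|\x-\y\|^2\le D_{f,\z}(\x,\y)\le\Bigl(\frac12+\frac{2\lambda}{\varepsilon|\y|_{\min}}\Bigr)\|\x-\y\|^2.\label{eq:two}
\end{gather}
\end{lemma}

\begin{proof}
Put $\theta=\lambda/\varepsilon$ and $g(s)=s^2/2+\lambda\log(1+|s|/\varepsilon)-\theta|s|$, so that $f(\x)=\sum_j\bigl(g(x_j)+\theta|x_j|\bigr)$. For all $s$, including $s=0$,
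\[
g'(s)=s-\frac{\theta s}{\varepsilon+|s|},\qquad
g''(s)=1-\frac{\lambda}{(\varepsilon+|s|)^2}\in[\alpha,1].
\]
Hence $f$ is $\alpha$-strongly convex, and $z_j=g'(x_j)+\theta\xi_j$ with $|\xi_j|\le1$ and $\xi_jx_j=|x_j|$. Now \eqref{eq:mono} follows from $g''\ge\alpha$ and $(\xi_j-\xi_j')(x_j-x_j')\ge0$. By Taylor's theorem, there are points $s_j$ such that
\[
D_{f,\z}(\x,\y)=\sum_j\tfrac12g''(s_j)(x_j-y_j)^2+\theta\sum_j\bigl(|y_j|-\xi_jy_j\bigr).
\]
The term $|y_j|-\xi_jy_j$ lies in $[0,2|y_j|]$, and it vanishes if $y_j=0$ or $x_jy_j>0$. Otherwise $|x_j-y_j|\ge|y_j|\ge|\y|_{\min}$, so it is at most $2(x_j-y_j)^2/|\y|_{\min}$. This proves \eqref{eq:two}.
\end{proof}

In particular, $\hat\x$ and the proximal points exist and are unique. Consider the set of pairs
\[
P=\{(\x,\z):\z\in\partial f(\x)\cap R(\A)\}.
\]
Every iterate $(\x^{(k)},\z^{(k)})$ lies in $P$, because $\x^{(k)}$ minimizes $f-\langle\z^{(k)},\cdot\rangle$ and each update adds a row-space vector to $\z^{(k)}$. Also $(\hat\x,\hat\z)\in P$ for some $\hat\z$. This is assumed in \cite{HQ}, and it always holds by the multiplier rule: at a minimizer of a finite convex function over $\{\x:A\x=\bb\}$, some subgradient lies in the range of $A^T$ \cite[Theorem 27.4]{rock}.

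The next inequality is known \cite{LSW,CQ,HQ}. We prove it by the three-point computation familiar from mirror descent \cite{BT}.

\begin{proposition}\label{prop:descent}
Let $\z\in\partial f(\x)$ and $\z^+=\z+(t/w_i)A_i^T(\bb_i-A_i\x)\in\partial f(\x^+)$, where $\bb_i$ represents $\B(i)$. If $A_i\y=\bb_i$, then
\[
D_{f,\z^+}(\x^+,\y)\le D_{f,\z}(\x,\y)-\frac{c}{w_i}\|A_i(\x-\y)\|^2.
\]
\end{proposition}

\begin{proof}
Let $\rr=A_i(\x-\y)$ and $\uu=\z^+-\z=-(t/w_i)A_i^T\rr$. Expanding the definition, using \eqref{eq:two} and completing the square gives
\begin{align*}
D_{f,\z^+}(\x^+,\y)-D_{f,\z}(\x,\y)
&=\langle\uu,\x^+-\y\rangle-D_{f,\z}(\x,\x^+)\\
&\le\langle\uu,\x-\y\rangle+\langle\uu,\x^+-\x\rangle-\frac\alpha2\|\x^+-\x\|^2\\
&\le\langle\uu,\x-\y\rangle+\frac{\|\uu\|^2}{2\alpha}.
\end{align*}
Here $\langle\uu,\x-\y\rangle=-t\|\rr\|^2/w_i$, and $\|\uu\|^2\le t^2\rho\|\rr\|^2/w_i$ by Lemma~\ref{lem:tensor}.
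\end{proof}

We now come to the key step, which adapts Stewart's argument \cite{stewart}.

\begin{lemma}\label{lem:sign}
There is a constant $\sigma>0$, depending only on $A$, such that
\[
\sigma\|\x-\hat\x\|\le\|A(\x-\hat\x)\|\qquad\text{for all }(\x,\z)\in P.
\]
\end{lemma}

\begin{proof}
Call $\vv\in R(\A)$ a \emph{witness} for $\e$ if $v_je_j>0$ whenever $e_j\ne0$. Let $K$ be the cone of vectors that have a witness. It contains $R(\A)\neq\{\mathbf 0\}$. It also contains $\x-\hat\x$, for which $\z-\hat\z$ is a witness by \eqref{eq:mono}.

The cone $K$ is closed. Indeed, if $\e'\in K$ is close enough to $\e$, then $e_j'$ has the sign of $e_j$ whenever $e_j\ne0$, so a witness for $\e'$ is a witness for $\e$. Moreover, a nonzero $\e$ with witness $\vv$ satisfies $\langle\vv,\e\rangle>0$. It is thus not orthogonal to the row space, which means that $A\e\ne\mathbf0$. By compactness,
\[
\sigma=\min\{\|A\e\|:\e\in K,\ \|\e\|=1\}>0.\qedhere
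\]
\end{proof}

From here on, we abbreviate $D_k=D_{f,\Z^{(k)}}(\X^{(k)},\hat\X)$ and $\rr^{(k)}=A_{i(k)}(\x^{(k)}-\hat\x)$.

\begin{theorem}[{\cite[Theorem 3.10]{HQ}}]\label{thm:cyc}
Assume \eqref{eq:step} and let $i(k)$ be chosen cyclically. For every $\X$ with $\A(i(k))*_L\X=\B(i(k))$,
\begin{equation}\label{eq:descent}
D_{f,\Z^{(k+1)}}(\X^{(k+1)},\X)\le D_{f,\Z^{(k)}}(\X^{(k)},\X)
-c\,\frac{\|\A(i(k))*_L(\X^{(k)}-\X)\|_F^2}{\|\A(i(k))\|_F^2}.
\end{equation}
Furthermore, $\X^{(k)}\to\hat\X$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:descent} is Proposition~\ref{prop:descent}. Summing it with $\X=\hat\X$ gives $c\sum_k\|\rr^{(k)}\|^2/w_{i(k)}\le D_0$, so $\rr^{(k)}\to\mathbf0$. Hence $\z^{(k+1)}-\z^{(k)}\to\mathbf0$, and then $\x^{(k+1)}-\x^{(k)}\to\mathbf0$ by \eqref{eq:mono}. Fix $i$. For each $k$, choose $k'$ with $k\le k'<k+n_1$ and $i(k')=i$. Then
\[
A_i(\x^{(k)}-\hat\x)=\rr^{(k')}+A_i(\x^{(k)}-\x^{(k')})\to\mathbf0.
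\]
Thus $A(\x^{(k)}-\hat\x)\to\mathbf0$, and Lemma~\ref{lem:sign} gives $\x^{(k)}\to\hat\x$.
\end{proof}

The error bound needed for the random order is now immediate.

\begin{corollary}\label{cor:nu}
The inequality
\begin{equation}\label{eq:nu}
\nu D_{f,\Z}(\X,\hat\X)\le\|\A*_L(\X-\hat\X)\|_F^2
\end{equation}
holds for all $(\X,\Z)\in P$ with
\[
\nu=\nu_0:=\sigma^2\Bigl(\frac12+\frac{2\lambda}{\varepsilon|\hat\x|_{\min}}\Bigr)^{-1}>0.
\]
\end{corollary}

\begin{proof}
Combine the upper bound in \eqref{eq:two} with Lemma~\ref{lem:sign}.
\end{proof}

In what follows, $\nu$ is any positive constant for which \eqref{eq:nu} holds on the pairs in $P$ with $D_{f,\Z}(\X,\hat\X)\le D_0$. This is its meaning in \cite{HQ}, and $\nu=\nu_0$ is always allowed. By Proposition~\ref{prop:descent}, all iterates stay among these pairs, whatever the order of the slices.

\begin{theorem}[{\cite[Theorem 3.13]{HQ}}]\label{thm:rand}
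Assume \eqref{eq:step}, and draw the indices independently with $\Pr(i(k)=i)=\|\A(i)\|_F^2/\|\A\|_F^2$. Let
\[
q=1-\frac{\nu c}{\|\A\|_F^2}
=1-\frac{\nu t}{\|\A\|_F^2}\Bigl(1-\frac{t\rho\varepsilon^2}{2\varepsilon^2-2\lambda}\Bigr)<1.
\]
Then for all $k\ge0$,
\begin{equation}\label{eq:rate}
\E D_{k+1}\le q\,\E D_k,\qquad
\E\|\X^{(k)}-\hat\X\|_F^2\le\frac{2\varepsilon^2}{\varepsilon^2-\lambda}\,D_0\,q^k.
\end{equation}
\end{theorem}

\begin{proof}
We average over the index, as in \cite{SV}. Proposition~\ref{prop:descent} and \eqref{eq:nu} give
\begin{align*}
\E[D_{k+1}\mid i(0),\dots,i(k-1)]
&\le D_k-c\sum_i\frac{w_i}{\|\A\|_F^2}\,\frac{\|A_i(\x^{(k)}-\hat\x)\|^2}{w_i}\\
&=D_k-\frac{c}{\|\A\|_F^2}\|A(\x^{(k)}-\hat\x)\|^2\le qD_k.
\end{align*}
Taking expectations proves the first inequality. If $D_0=0$, then every $D_k$ vanishes. Otherwise $0\le\E D_1\le qD_0$ shows that $q\ge0$. In both cases $\E D_k\le q^kD_0$, and the lower bound in \eqref{eq:two} completes the proof.
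\end{proof}

\section{Extensions}\label{sec:ext}

Lemma~\ref{lem:sign} and Corollary~\ref{cor:nu} concern the set $P$ and do not depend on how the iterates move within it. We give two further applications and then identify $\sigma$.

\subsection{Block Kaczmarz with or without overlapping indices}

Let $\tau_1,\dots,\tau_M$ be nonempty sets with union $[n_1]$. A block step replaces $\A(i)$, $\B(i)$ and $w_i$ in Algorithm~\ref{alg} by $\A(\tau_s)=\A(\tau_s,:,\dots,:)$, $\B(\tau_s)$ and $\|\A(\tau_s)\|_F^2$.

\begin{theorem}
Assume \eqref{eq:step}, and draw the blocks independently, choosing $\tau_s$ with probability $p_s>0$. Then \eqref{eq:rate} holds with $q=1-\nu c\beta$, where $\beta=\min_sp_s/\|\A(\tau_s)\|_F^2$.
\end{theorem}

\begin{proof}
The adjoint formula and norm bound of Lemma~\ref{lem:tensor}, and hence Proposition~\ref{prop:descent}, hold for $\A(\tau_s)$ with the same proofs. So the iterates remain in $P$ with $D_k\le D_0$. Since the blocks cover $[n_1]$,
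\[
\sum_s\frac{p_s}{\|\A(\tau_s)\|_F^2}\sum_{i\in\tau_s}\|A_i\e\|^2\ge\beta\|A\e\|^2.
\]
Use this with $\e=\x^{(k)}-\hat\x$ in the proof of Theorem~\ref{thm:rand}.
\end{proof}

For a partition sampled uniformly or in proportion to the squared block norms, $\beta\ge1/(M\|\A\|_F^2)$. This recovers \cite[Theorem 4.1]{HQ}.

\subsection{A linear rate for the cyclic order}

The proof of Theorem~\ref{thm:cyc} becomes quantitative with the standard estimate for one sweep of cyclic coordinate descent; see, e.g., \cite{BTe}.

\begin{theorem}
Assume \eqref{eq:step} and let $i(k)$ be chosen cyclically. Then for all $k\ge0$,
\[
D_{k+n_1}\le\Bigl(1-\frac{\nu c}{4n_1\|\A\|_F^2}\Bigr)D_k.
\]
\end{theorem}

\begin{proof}
For $k\le p<k+n_1$, put $\delta_p=\|\rr^{(p)}\|/\sqrt{w_{i(p)}}$, and let $S=\sum_p\delta_p$. By \eqref{eq:mono}, Lemma~\ref{lem:tensor} and \eqref{eq:step},
\[
\|\x^{(p+1)}-\x^{(p)}\|\le\frac1\alpha\|\z^{(p+1)}-\z^{(p)}\|\le\frac{t\sqrt\rho}{\alpha}\,\delta_p\le\frac{2\delta_p}{\sqrt\rho}.
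\]
Therefore
\[
\|A_{i(p)}(\x^{(k)}-\hat\x)\|\le\sqrt{w_{i(p)}}\,\bigl(\delta_p+\sqrt\rho\,\|\x^{(p)}-\x^{(k)}\|\bigr)\le2\sqrt{w_{i(p)}}\,S.
\]
Square and sum over the sweep. By \eqref{eq:nu}, the Cauchy--Schwarz inequality and \eqref{eq:descent},
\[
\nu D_k\le4\|\A\|_F^2S^2\le4n_1\|\A\|_F^2\sum_p\delta_p^2\le\frac{4n_1\|\A\|_F^2}{c}\,(D_k-D_{k+n_1}).\qedhere
\]
\end{proof}

\subsection{The constant in the error bound}

The following formula is a version of O'Leary's evaluation \cite{oleary} of Stewart's constant.

\begin{proposition}
The number $\sigma$ defined in the proof of Lemma~\ref{lem:sign} is the minimum of $\sigma_{\min}(A_{:,J})$ over all nonempty sets $J$ of linearly independent columns of $A$.
\end{proposition}

\begin{proof}
If the columns in $J$ are independent, then $A_{:,J}^T$ is onto. Every vector supported in $J$ then agrees on $J$ with a row-space vector, so it lies in $K$. Hence $\sigma\le\sigma_{\min}(A_{:,J})$.

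Conversely, let a unit vector $\e\in K$ attain $\sigma$, and let $J$ be its support. All nearby vectors supported in $J$ have the signs of $\e$ and lie in $K$. The quadratic form $\|A_{:,J}\uu\|^2-\sigma^2\|\uu\|^2$ thus has a local minimum at $\e_J$, so it is positive semidefinite. It vanishes at $\e_J$, and so $A_{:,J}$ is injective with smallest singular value $\sigma$.
\end{proof}

\begin{remark}
Taking $g(s)=s^2/2$ and $\theta=\lambda$ in the proof of Lemma~\ref{lem:f} treats the objective $\lambda\|\x\|_1+\frac12\|\x\|^2$. It gives \eqref{eq:intro} with $1/\nu=\sigma^{-2}\bigl(\frac12+2\lambda/|\hat\x|_{\min}\bigr)$. This recovers the explicit bound of Sch\"opfer and Lorenz \cite{SL}, as stated in \cite[Example 3.1]{SLTW}, with $\frac12$ in place of $1$.
\end{remark}

\section{Conclusion}\label{sec:con}

We proved the cyclic and randomized convergence theorems for the log-sum regularized Kaczmarz algorithm from a descent inequality, entrywise estimates and one lemma on signs. The same ingredients give block and cyclic linear rates with an explicit constant. That constant is a worst case over column subsets and may be pessimistic in practice. Like the theorems it reproves, our analysis concerns the sparse algorithm. The low-rank objective of \cite{HQ} is not separable in the entries, and a comparable argument for it is left for future work.

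\end{document}
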